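# One Discriminator Suffices: A Short Proof of the Mean Field Correlated Imitation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main guarantee of Mean Field Correlated Imitation Learning (MFCIL), due to Zhao et al. It states that a policy with adversarial loss $\epsilon$ against an Adaptive Mean Field Correlated Equilibrium (AMFCE) has Correlated Imitation Gap at most $2(2L_R+r_{\max}+\gamma TL_Pr_{\max})\sqrt{2\epsilon T}$. We prove this bound with one telescoping sum and one explicit discriminator. The proof uses no divergence, no optimal discriminator and no simulation lemma. It also replaces $2T$ under the square root by $\sum_{t=0}^T\gamma^t$. We extend the bound to adaptive deviations that do not observe the current signal, and show that this restriction cannot be dropped. We also give a short proof that an AMFCE exists.

## 1 Introduction

Imitation Learning (IL) in a Mean Field Game (MFG) seeks to reproduce the behavior of a large population from demonstrations, without knowing the reward. Once the whole population adopts the recovered policy, the rewards and transitions faced by each agent change. A useful guarantee must therefore bound what one agent can gain by deviating inside the new population.

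Zhao et al. [1] gave such a guarantee for experts coordinated by time-varying signals. Their Theorem 5.7 bounds the gain from any action sequence by $\sqrt\epsilon$ times a factor polynomial in the horizon. Its proof converts the adversarial loss into Jensen–Shannon divergences, and these into distances between state-action and state occupancy measures. It then uses two backward inductions, one for deviations from the equilibrium and one to transfer a deviation between populations.

This chain can be avoided. The hypothesis says that no discriminator separates the learner from the expert well. It is therefore enough to show that a profitable deviation yields one that does.

This paper contributes the following.

- We give a short, self-contained proof of Theorem 5.7 of [1], with a slightly better constant (Theorem 5.3). Beyond the hypotheses, its only analytic input is $\cosh x\le e^{x^2/2}$. The loss in [1] must be centered for that theorem to hold, as its proof implicitly does. Section 5 makes this explicit.
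- The same proof bounds the gain of every adaptive deviation that does not observe the current signal (Corollary 5.4). No such bound holds if the signal is observed (Example 5.5).
- We derive the existence theorem of [1] in one paragraph from Brouwer's theorem (Theorem 4.2).

## 2 Related work

**Imitation guarantees.** Xu et al. [2] bounded the value gap of single-agent adversarial IL by a divergence between occupancy measures. Ramponi et al. [3, Theorem 5] obtained a polynomial bound for mean field Nash experts. Their proof splits the gap into several terms and recursively compares the deviator's state distributions in the two populations. Lambrecht and Laurière [4] extended this result to common noise and population-dependent policies. Both [3] and [4] concern Nash experts and assume an $\ell_1$ bound on occupancy measures. The closest work to ours is [1], which treats correlated experts and starts from the logistic loss. In games with finitely many players, occupancy matching does not in general control deviations [5, 6].

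**Proof techniques.** The individual tools we use are standard. Telescoping one policy's value function along another policy's trajectory is the idea behind the performance difference lemma [7]. Bounding a difference of means by an exponential test function and optimizing a scalar is the variational route to Pinsker's inequality [8, Chapter 4]. The view of adversarial losses as moment matching appears in [9, 10] and, for IL, in [11]. Our contribution is to combine these ideas so that a single test function bounds the whole gap. The existence proof follows Nash [12] in using Brouwer's theorem instead of Kakutani's, through the classical projection argument for variational inequalities [13, Chapter I].

## 3 Preliminaries

### 3.1 Mean field games with correlated signals

The state, action and signal spaces $\mathcal S,\mathcal A,\mathcal Z$ are finite. Time ranges over $\mathcal T=\{0,\dots,T\}$, and the discount factor is $\gamma\in(0,1]$. The game has an initial distribution $\mu_0$, a reward $r(s,a,\mu)$ and a transition kernel $P(\cdot|s,a,\mu)$, where $\mu\in\mathcal P(\mathcal S)$.

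A *correlation device* $\boldsymbol\rho$ draws a signal $z_t\sim\rho_t$ at step $t$, independently of the past. A *behavioral policy* $\boldsymbol\pi$ then recommends an action $a_t\sim\pi_t(\cdot|s_t,z_t)$. A population following $\boldsymbol\pi$ has the flow

$$
\mu_{t+1}=\Phi(\mu_t,\pi_t,z_t)\triangleq\sum_{s,a}\mu_t(s)\,\pi_t(a|s,z_t)\,P(\cdot|s,a,\mu_t).\tag{1}
$$

In particular, $\mu_t$ is a function of $z_{0:t-1}$.

An individual agent in this population starts at $s_0\sim\mu_0$ and moves by $s_{t+1}\sim P(\cdot|s_t,a_t,\mu_t)$. If it uses the strategy $\hat{\boldsymbol\pi}$, its return is

$$
J(\hat{\boldsymbol\pi},\boldsymbol\pi,\boldsymbol\rho)=\mathbb E_{\hat{\boldsymbol\pi},\boldsymbol\pi,\boldsymbol\rho}\Big[\sum_{t=0}^T\gamma^tr(s_t,a_t,\mu_t)\Big].
$$

When $\hat{\boldsymbol\pi}=\boldsymbol\pi$, the conditional law of $s_t$ given $z_{0:t}$ is $\mu_t$, since both start at $\mu_0$ and obey (1).

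### 3.2 Adversarial imitation learning

Adversarial IL [14] trains a discriminator $D$ with values in $(0,1)$. It maximizes the mean of $\log D$ on the learner's data plus the mean of $\log(1-D)$ on the expert's data. We *center* this objective by using $\log 2D$ and $\log 2(1-D)$. This adds a constant, so that the uninformative discriminator $D\equiv\frac12$ scores zero.

## 4 Problem formulation

### 4.1 Adaptive Mean Field Correlated Equilibrium

Let $V_t^{\boldsymbol\pi}(s,\mu)$ be the expected discounted return from step $t$ onward of an agent at $s$ in a population at $\mu$, when both follow $\boldsymbol\pi$. Thus $V^{\boldsymbol\pi}_{T+1}=0$ and

$$
\begin{aligned}
Q_t^{\boldsymbol\pi}(s,a,\mu,z)&=r(s,a,\mu)+\gamma\sum_{s'}P(s'|s,a,\mu)\,V_{t+1}^{\boldsymbol\pi}\big(s',\Phi(\mu,\pi_t,z)\big),\\
V_t^{\boldsymbol\pi}(s,\mu)&=\mathbb E_{z\sim\rho_t,\;a\sim\pi_t(\cdot|s,z)}\,Q_t^{\boldsymbol\pi}(s,a,\mu,z).
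\end{aligned}\tag{2}
$$

**Definition 4.1 (AMFCE [1]).** The pair $(\boldsymbol\pi,\boldsymbol\rho)$ is an AMFCE if, almost surely along the flow (1),

$$
\mathbb E_{z\sim\rho_t,\;a\sim\pi_t(\cdot|s,z)}\,Q_t^{\boldsymbol\pi}(s,u(a),\mu_t,z)\le V_t^{\boldsymbol\pi}(s,\mu_t)\tag{3}
$$

for every $t\in\mathcal T$, every $s\in\mathcal S$ and every swap function $u:\mathcal A\to\mathcal A$.

### 4.2 Existence of AMFCE

The following statement gives Theorem 4.5 of [1]. It is proved in Appendix A.1 and is not needed for the imitation bound.

**Theorem 4.2.** Let $r$ and $P$ be continuous in $\mu$. For every correlation device $\boldsymbol\rho$, there is a policy $\boldsymbol\pi$ such that $(\boldsymbol\pi,\boldsymbol\rho)$ is an AMFCE.

## 5 Imitation learning for AMFCE

Fix an expert AMFCE $(\boldsymbol\pi^E,\boldsymbol\rho^E)$ and a recovered policy $\boldsymbol\pi$. Let $\mu_t^E$ and $\mu_t$ be their flows, driven by the same signals $z_t\sim\rho_t^E$.

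**Definition 5.1 (CIP [1]).** The Correlated Imitation Gap of an action sequence $a_{0:T}$ is

$$
\mathcal R(a_{0:T},\boldsymbol\pi,\boldsymbol\rho^E)=J(a_{0:T},\boldsymbol\pi,\boldsymbol\rho^E)-J(\boldsymbol\pi,\boldsymbol\pi,\boldsymbol\rho^E),
$$

where the agent in the first term plays $a_t$ at step $t$ regardless of any recommendation.

For a function $f$ of a state, an action and a signal history, write

$$
\langle f\rangle_\pi=\mathbb E_{\boldsymbol\pi,\boldsymbol\pi,\boldsymbol\rho^E}\Big[\sum_{t=0}^T\gamma^tf(s_t,a_t,z_{0:t})\Big].
$$

Define $\langle f\rangle_E$ in the same way with $\boldsymbol\pi^E$ in place of $\boldsymbol\pi$.

**Assumption 5.2.** For all $s,a,\mu,\mu'$, we have $|r(s,a,\mu)|\le r_{\max}$ and

$$
|r(s,a,\mu)-r(s,a,\mu')|\le L_R\|\mu-\mu'\|_1,\qquad
\|P(\cdot|s,a,\mu)-P(\cdot|s,a,\mu')\|_1\le L_P\|\mu-\mu'\|_1.
$$

Moreover, every discriminator $D(s,a,z_{0:t})\in(0,1)$ satisfies

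$$
\langle\log 2D\rangle_\pi+\langle\log 2(1-D)\rangle_E\le\epsilon.\tag{4}
$$

This is Assumption 5.6 of [1], with three conventions of that paper made explicit.

1. *The loss is centered.* The loss printed in [1] omits the factors $2$. It is then never positive, so every policy would qualify with $\epsilon=0$ and the theorem would be false (Example 5.5). The proof in [1] discards the additive constant when it passes to divergences.
2. *The discriminator is unrestricted.* The proof in [1] substitutes the pointwise optimal discriminator. Ours needs (4) only for one explicit one-parameter family.
3. *The signal history is an input.* In [1], $z_{0:t}$ is encoded by a signature $\hat\mu_t$, which is taken to determine the population distribution [1, Appendix F]. Our discriminator depends on $z_{0:t}$ only through $\mu_t$ and $\mu_t^E$, so any encoding that determines these suffices.

**Theorem 5.3.** Let $C=2L_R+r_{\max}+\gamma TL_Pr_{\max}$ and $H=\sum_{t=0}^T\gamma^t$. Under Assumption 5.2, every action sequence satisfies

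$$
\mathcal R(a_{0:T},\boldsymbol\pi,\boldsymbol\rho^E)\le 2C\sqrt{\epsilon H}.
$$

For $T\ge1$ we have $H\le T+1\le 2T$, and hence

$$
\mathcal R(a_{0:T},\boldsymbol\pi,\boldsymbol\rho^E)\le 2\,(2L_R+r_{\max}+\gamma TL_Pr_{\max})\sqrt{2\epsilon T}.
$$

The second bound is Theorem 5.7 of [1]. Appendix A.2 gives the complete proof.

The argument also covers adaptive deviations. Call a strategy *signal-blind* if it chooses $a_t$ from $(s_{0:t},a_{0:t-1},z_{0:t-1})$ and independent private randomness. When every $\rho^E_t$ is a point mass, this includes all behavioral policies.

**Corollary 5.4.** Under Assumption 5.2, every signal-blind strategy $\hat{\boldsymbol\pi}$ satisfies

$$
J(\hat{\boldsymbol\pi},\boldsymbol\pi,\boldsymbol\rho^E)-J(\boldsymbol\pi,\boldsymbol\pi,\boldsymbol\rho^E)\le2C\sqrt{\epsilon H}.
$$

See Appendix A.3 for the proof. For these strategies, this sharpens Corollary 5.8 of [1], whose constant has $3L_R$ in place of $2L_R$. That corollary does not hold if its maximum ranges over policies that observe $z_t$, as a game from [1, Appendix B] shows.

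**Example 5.5.** Let $T=1$, $\gamma=1$, $\mathcal S=\{\star,0,1\}$ and $\mathcal A=\mathcal Z=\{0,1\}$. All agents start at $\star$, and action $a$ leads to state $a$. The reward is $0$ at $\star$ and $\mu(s)$ at $s\in\{0,1\}$. Signals are uniform, and $\boldsymbol\pi^E$ recommends $a=z$ with probability $2/3$.

Given either recommendation at step $0$, obeying earns $\frac23\cdot\frac23+\frac13\cdot\frac13=\frac59$, while switching earns $\frac49$. The action at step $1$ is irrelevant, so this is an AMFCE.

The policy $\boldsymbol\pi=\boldsymbol\pi^E$ satisfies (4) with $\epsilon=0$, because $4D(1-D)\le1$. Yet an agent who observes $z_0$ and plays $a_0=z_0$ gains $\frac23-\frac59=\frac19$.

The same game shows that centering is needed. If $\boldsymbol\pi$ ignores the signal and plays $0$ with probability $2/3$, then any sequence with $a_0=0$ has CIP $\frac19$, although the uncentered loss is negative.

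## 6 Conclusion

The MFCIL guarantee follows from two facts. The gain from a deviation is at most the difference between the learner's and the expert's means of one bounded function. A sigmoid of that function is a discriminator, so the adversarial loss bounds this difference. The resulting proof needs no auxiliary lemma and applies to all signal-blind deviations.

## Appendix A. Proof

### A.1 Proof of Theorem 4.2

Let $X=\mathcal P(\mathcal A)^{\mathcal T\times\mathcal S}$ be the compact convex set of policies that ignore the signal. For $\boldsymbol\pi\in X$, the flow is deterministic and $q^{\boldsymbol\pi}(t,s,a)=Q_t^{\boldsymbol\pi}(s,a,\mu_t,z)$ does not depend on $z$. By (1) and (2), the vector $q^{\boldsymbol\pi}$ is continuous in $\boldsymbol\pi$.

Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of Euclidean space has a fixed point. Apply it to $\boldsymbol\pi\mapsto\operatorname{proj}_X(\boldsymbol\pi+q^{\boldsymbol\pi})$, where $\operatorname{proj}_X$ is the Euclidean projection. A fixed point $\boldsymbol\pi$ is the point of $X$ nearest to $\boldsymbol\pi+q^{\boldsymbol\pi}$, so

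$$
q^{\boldsymbol\pi}\cdot(\boldsymbol\pi'-\boldsymbol\pi)\le0\qquad\text{for all }\boldsymbol\pi'\in X.
$$

Given $t,s,u$, obtain $\boldsymbol\pi'$ from $\boldsymbol\pi$ by replacing $\pi_t(\cdot|s)$ with its image under $u$. The inequality is then exactly (3). ∎

### A.2 Proof of Theorem 5.3

Write $\mathcal R$ for the CIP, $J=J(\boldsymbol\pi,\boldsymbol\pi,\boldsymbol\rho^E)$ and $J^E=J(\boldsymbol\pi^E,\boldsymbol\pi^E,\boldsymbol\rho^E)$. Let $V,Q$ be the expert's value functions, and set

$$
K=L_R+\gamma TL_Pr_{\max},\qquad \delta_t=\|\mu_t-\mu_t^E\|_1,\qquad \delta=\sum_{t=0}^T\gamma^t\,\mathbb E\,\delta_t.
$$

**Step 1: telescope.** Let $s_t$ be the state of the agent who plays $a_{0:T}$ in the population following $\boldsymbol\pi$, and put $v_t=V_t(s_t,\mu_t^E)$. Let $\mathbb E_t$ denote expectation given $(z_{0:t-1},s_t,a_t)$. Under this conditioning, $\mu_t$ and $\mu_t^E$ are fixed and $z_t\sim\rho_t^E$. Therefore

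$$
\begin{aligned}
r(s_t,a_t,\mu_t)+\gamma\,\mathbb E_tv_{t+1}
&=r(s_t,a_t,\mu_t)+\gamma\,\mathbb E_t\sum_{s'}P(s'|s_t,a_t,\mu_t)\,V_{t+1}(s',\mu_{t+1}^E)\\
&\le\mathbb E_t\,Q_t(s_t,a_t,\mu_t^E,z_t)+K\delta_t\\
&\le v_t+K\delta_t.
\end{aligned}
$$

The first inequality replaces $\mu_t$ by $\mu_t^E$ in $r$ and $P$, using $|V_{t+1}|\le Tr_{\max}$. The second is (3) with the constant swap $u\equiv a_t$. Multiply by $\gamma^t$, take expectations and sum over $t$. Since $\mathbb Ev_0=J^E$ and $v_{T+1}=0$, we obtain

$$
\mathcal R\le J^E-J+K\delta.
$$

**Step 2: choose a test function.** Define

$$
f(s,a,z_{0:t})=(K+L_R)\operatorname{sgn}\big(\mu_t(s)-\mu_t^E(s)\big)-r(s,a,\mu_t^E),
$$

so that $|f|\le C$. Given $z_{0:t}$, the state has law $\mu_t$ in $\langle\cdot\rangle_\pi$ and law $\mu_t^E$ in $\langle\cdot\rangle_E$. The sign term therefore contributes exactly $(K+L_R)\delta$ to $\langle f\rangle_\pi-\langle f\rangle_E$. The reward term contributes at least $J^E-J-L_R\delta$, because $r(s,a,\mu_t^E)\le r(s,a,\mu_t)+L_R\delta_t$. Hence

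$$
\langle f\rangle_\pi-\langle f\rangle_E\ge J^E-J+K\delta\ge\mathcal R.
$$

**Step 3: use it as a discriminator.** For $\lambda>0$, take $D=e^{\lambda f}/(2\cosh\lambda f)$, so that $1-D=e^{-\lambda f}/(2\cosh\lambda f)$. Comparing Taylor series gives $\cosh x\le e^{x^2/2}$, and so

$$
\log2D\ge\lambda f-\tfrac12\lambda^2C^2,\qquad \log2(1-D)\ge-\lambda f-\tfrac12\lambda^2C^2.
$$

Since $\langle1\rangle_\pi=\langle1\rangle_E=H$, inequality (4) and Step 2 give $\epsilon\ge\lambda\mathcal R-\lambda^2C^2H$. Thus

$$
\mathcal R\le\inf_{\lambda>0}\Big(\frac\epsilon\lambda+\lambda C^2H\Big)=2C\sqrt{\epsilon H}.\qquad∎
$$

### A.3 Proof of Corollary 5.4

The deviating agent appears only in Step 1 of Appendix A.2. The only property of its actions used there is that $z_t$ has law $\rho_t^E$ given $(z_{0:t-1},s_t,a_t)$. This holds for every signal-blind strategy. The proof therefore applies unchanged with $\mathcal R=J(\hat{\boldsymbol\pi},\boldsymbol\pi,\boldsymbol\rho^E)-J$. ∎

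## Appendix B. Comparison with the proof of Zhao et al.

| Task | Proof in [1] | Appendix A.2 |
|---|---|---|
| Bound a deviation in the expert population | Backward induction (Proposition 5.2) | The sum in Step 1 |
| Transfer it to the recovered population | A simulation lemma, by a second induction | The same sum |
| Control the population distributions | Monotonicity of KL divergence under marginalization, then a second $\ell_1$ bound | The sign term of $f$ |
| Compare the two returns | An $\ell_1$ bound on state-action occupancy measures | The reward term of $f$ |
| Use the adversarial loss | Optimal discriminator, Jensen–Shannon identity, Pinsker's and Jensen's inequalities | One substitution in (4) |

The supremum of the centered loss (4) is twice the discounted sum of the Jensen–Shannon divergences between the occupancy measures. If $\epsilon$ is instead taken to bound that sum, Theorem 5.3 applies with $2\epsilon$ and gives $2C\sqrt{2\epsilon H}\le 2C\sqrt{2\epsilon(T+1)}$. The argument of [1] gives the latter bound from that starting point, once its average over $t=0,\dots,T$ is divided by $T+1$ rather than $T$.
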